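# The AGM Postulates at Every Step: A Characterisation of Widening Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AGM postulates govern a single revision. Booth & Chandler extended them to sequences of two revisions, showed that many of the extensions hold for their proper ordinal interval (POI) operators, and left longer sequences open. We show that, carried two steps further, the same extension determines iterated revision completely. We work in a finitely generated language, with AGM operators that satisfy Darwiche and Pearl's postulate (C2), and assume nothing about the structure of belief states. Such an operator satisfies Inclusion for four revisions and Superexpansion for three exactly when it is a *widening* operator. Each state then carries an ordering of worlds divided into tiers. An input removes the divisions that precede all its models and acts lexicographically within the remaining tiers. Widening operators satisfy the iterated forms of Inclusion, Vacuity, both supplementary postulates and three disjunctive postulates at every length. Neither of the numbers four and three can be lowered, and (C2) cannot be dropped. Under these postulates, states need not reduce to orderings, but every state reachable from total ignorance revises lexicographically. Finally, we identify the POI operators that satisfy the postulates and compute posterior interval assignments for them.

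## 1 Introduction

The AGM postulates (Alchourrón, Gärdenfors & Makinson 1985) say very little about how one revision affects the next. The usual remedy is to add principles of a different kind, such as the DP postulates of Darwiche & Pearl (1997) and the principle (P) of Booth & Meyer (2006) and Jin & Thielscher (2007). These still leave a great many operators in play.

Booth & Chandler (2018) took up another idea, which is to iterate the AGM postulates themselves. An AGM postulate compares two belief states, and one can require the comparison to survive a further revision of both. They showed that the resulting two-step version of Inclusion follows from the DP postulates. They also showed that the two-step versions of Superexpansion and of three disjunctive postulates hold throughout their family of POI operators. This way of iterating thus avoids the triviality results that begin with Gärdenfors (1986). It also avoids 'reductionism', the view that an ordering of worlds fixes an agent's dispositions to iterated revision, against which they had argued earlier (Booth & Chandler 2017). Their account stops after two steps, however. A POI assignment determines the next ordering but not the next assignment, and their paper closes with this problem.

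Nothing in the idea of iterating a postulate singles out the number two. So we ask which operators satisfy the AGM postulates at every step of every sequence. For finitely generated languages and operators satisfying the DP postulate (C2), we give a complete answer. The behaviour of a state is described by a unique finite structure, an ordering together with some of its spheres, which we call *barriers*. There is exactly one way to revise this structure. Moreover, two postulates involving at most four revisions entail all the rest.

The closest earlier characterisations start from quite different assumptions. Lexicographic revision has been obtained from Recalcitrance (Nayak, Pagnucco & Peppas 2003), from a principle that immediately entails it (Booth & Chandler 2018, Corollary 1), and from symmetry and independence conditions (Glaister 1998). Konieczny & Pino Pérez (2000) obtain it by imposing (C2) on operators that give priority to recent inputs by construction. Chandler & Booth (2019) jointly characterise natural, restrained and lexicographic revision by neutrality and independence principles that entail reductionism. We assume no principle of recalcitrance, symmetry, pairwise independence or reduction. The structure of belief states is part of our conclusion.

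'Preliminaries' fixes notation. 'The AGM postulates along a sequence' states the postulates and draws their first consequences. 'Widening operators' gives the construction, and 'Characterisation results' contains the main theorems. 'Consequences for reductionism and POI revision' returns to the questions left by Booth & Chandler, and 'Conclusions and further work' takes stock. Apart from two short arguments, the proofs are in the appendix.

## 2 Preliminaries

Let $L$ be a finitely generated propositional language and $W$ its finite set of worlds. Each belief state $\Psi$ has a consistent, deductively closed belief set $[\Psi]$, whose set of models we write $M(\Psi)$. An operator $\ast$ maps a state $\Psi$ and a consistent sentence $A$ to a state $\Psi\ast A$. The set of states is arbitrary, and all postulates are understood to hold at all states.

We identify logically equivalent inputs, and so treat an input as a nonempty subset of $W$. An input *separates* two worlds if it contains exactly one of them. For a possibly empty sequence $\sigma=(B_1,\dots,B_m)$ of inputs, $\Psi\ast\sigma$ is $\Psi\ast B_1\ast\dots\ast B_m$, bracketed to the left.

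We call $\ast$ an *AGM operator* if every state has a total preorder (TPO) $\preceq_\Psi$ on $W$ such that

$$M(\Psi)=\min(\preceq_\Psi,W),\qquad M(\Psi\ast A)=\min(\preceq_\Psi,A).$$

This is the standard semantic form of the AGM postulates (Grove 1988; Katsuno & Mendelzon 1991; Darwiche & Pearl 1997). The strict and symmetric parts of $\preceq$ are $\prec$ and $\sim$. A state is one of *total ignorance* if $M(\Psi)=W$. We often use the following form of Success:

- $(\mathrm{S}^*_\preceq)$ If $x\notin B$, $y\in B$ and $x\preceq_{\Psi\ast B}y$, then $w\prec_\Psi y$ for some $w\in B$.

Indeed, if there were no such $w$, then $y$ would be minimal in $\preceq_{\Psi\ast B}$. So would $x$, although $x\notin B$.

The first two DP postulates, (P) and Separation have these semantic forms:

- $(\mathrm{C1}^*_\preceq)$ If $x,y\in A$, then $x\preceq_{\Psi\ast A}y$ iff $x\preceq_\Psi y$.
- $(\mathrm{C2}^*_\preceq)$ If $x,y\notin A$, then $x\preceq_{\Psi\ast A}y$ iff $x\preceq_\Psi y$.
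- $(\mathrm{P}^*_\preceq)$ If $x\in A$, $y\notin A$ and $x\preceq_\Psi y$, then $x\prec_{\Psi\ast A}y$.
- $(\mathrm{Sep}^*_\preceq)$ If $A$ separates $x$ and $y$, then $x\not\sim_{\Psi\ast A}y$.

We refer to these five principles as (S), (C1), (C2), (P) and (Sep). The remaining DP postulates, (C3) and (C4), follow from (P).

A state $\Psi$ *revises lexicographically* if, for each $A$, the order $\preceq_{\Psi\ast A}$ puts $A$ strictly before its complement and otherwise agrees with $\preceq_\Psi$. An operator is *reductionist* if $\preceq_\Psi$ and $A$ always determine $\preceq_{\Psi\ast A}$.

## 3 The AGM postulates along a sequence

For $n\geq1$, consider the following principles, in which $\sigma$ ranges over sequences of at most $n-1$ inputs and all inputs are consistent.

- $(\mathrm{iK3}^*_n)$ $[\Psi\ast A\ast\sigma]\subseteq \mathrm{Cn}([\Psi\ast\sigma]\cup\{A\})$.
- $(\mathrm{iK4}^*_n)$ If $\neg A\notin[\Psi\ast\sigma]$, then $\mathrm{Cn}([\Psi\ast\sigma]\cup\{A\})\subseteq[\Psi\ast A\ast\sigma]$.
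- $(\mathrm{iK7}^*_n)$ $[\Psi\ast(A\wedge C)\ast\sigma]\subseteq \mathrm{Cn}([\Psi\ast A\ast\sigma]\cup\{A\wedge C\})$.
- $(\mathrm{iK8}^*_n)$ If $\neg(A\wedge C)\notin[\Psi\ast A\ast\sigma]$, then $\mathrm{Cn}([\Psi\ast A\ast\sigma]\cup\{A\wedge C\})\subseteq[\Psi\ast(A\wedge C)\ast\sigma]$.
- $(\mathrm{iDR}^*_n)$ $[\Psi\ast(A\vee C)\ast\sigma]\subseteq[\Psi\ast A\ast\sigma]\cup[\Psi\ast C\ast\sigma]$.
- $(\mathrm{iDO}^*_n)$ $[\Psi\ast A\ast\sigma]\cap[\Psi\ast C\ast\sigma]\subseteq[\Psi\ast(A\vee C)\ast\sigma]$.
- $(\mathrm{iDI}^*_n)$ If $\neg A\notin[\Psi\ast(A\vee C)\ast\sigma]$, then $[\Psi\ast(A\vee C)\ast\sigma]\subseteq[\Psi\ast A\ast\sigma]$.

For $n=1$ these are Inclusion, Vacuity, Superexpansion, Subexpansion, and Disjunctive Rationality, Overlap and Inclusion, all of which hold for AGM operators. For $n=2$ they are the iterated postulates of Booth & Chandler (2018), who credit the two-step forms of Disjunctive Rationality and Overlap to Schlechta, Lehmann & Magidor (1996). Since $\Psi$ is arbitrary, the input being varied may occur anywhere in an agent's history.

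Two of the principles will do most of the work.

**Proposition 1.** *For AGM operators and $n\geq2$, the postulates $(\mathrm{iK3}^*_n)$ and $(\mathrm{iK7}^*_n)$ are respectively equivalent to the following, where $\tau$ ranges over sequences of at most $n-2$ inputs:*

- $(\mathrm{iK3}^*_{n,\preceq})$ *If $x\in A$ and $x\preceq_{\Psi\ast\tau}y$, then $x\preceq_{\Psi\ast A\ast\tau}y$.*
- $(\mathrm{iK7}^*_{n,\preceq})$ *If $x\in A'\subseteq A$ and $x\preceq_{\Psi\ast A\ast\tau}y$, then $x\preceq_{\Psi\ast A'\ast\tau}y$.*

We call an application of the first *inserting* $A$, and of the second *strengthening* $A$ to $A'$.

Both have a simple rationale. Suppose that a history would leave the agent with no false beliefs. Inclusion says that she would still have none had she also been told something true. Superexpansion says that she would still have none had one of her true inputs been replaced by a more informative truth. They resemble the participation condition of Moulin (1988) and the monotonicity condition of Maskin (1999) in social choice.

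The passage from two steps to three produces a symmetry on which our results rest.

**Lemma 1.** *Let $\ast$ be an AGM operator satisfying $(\mathrm{iK3}^*_3)$, and let $x\notin A$ and $y\in A$. The following are equivalent:*

1. $x\preceq_{\Psi\ast A}y$;
2. *$w\prec_{\Psi\ast\{x,y\}}y$ for some $w\in A\setminus\{y\}$;*
3. *$w\preceq_{\Psi\ast\{x,y\}}y$ for some $w\in A\setminus\{y\}$;*
4. $x\prec_{\Psi\ast A}y$.

**Proof.** Assume (1). Inserting $\{x,y\}$ gives $x\preceq_{\Psi\ast\{x,y\}\ast A}y$, and (S) gives (2). Assume (3). Since $w\in A$, we may insert $A$, which gives $w\preceq_{\Psi\ast A\ast\{x,y\}}y$. Since $w\notin\{x,y\}$, (S) gives (4). The implications from (2) to (3) and from (4) to (1) are trivial. ∎

**Proposition 2.** *Every AGM operator satisfying $(\mathrm{iK3}^*_3)$ satisfies (C1), (P) and (Sep).*

So three-step Inclusion entails three of the four DP postulates. It also excludes Darwiche and Pearl's own numerical operator, which subtracts the least rank in $A$ from the ranks of the $A$-worlds and adds one to all other ranks. If $x,w,y$ have ranks $0,0,1$, then revision by $\{w,y\}$ leaves $x$ tied with $y$, contrary to (Sep).

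## 4 Widening operators

A *sphere* of a TPO $\preceq$ is a nonempty set $S$ such that $v\preceq x\in S$ implies $v\in S$. The spheres form a chain under inclusion.

**Definition 1.** A *tiered order* is a pair $(\preceq,\mathcal B)$, where $\preceq$ is a TPO on $W$ and $\mathcal B$ is a set of spheres $S$ of $\preceq$ with $2\leq|S|<|W|$. The members of $\mathcal B$ are its *barriers*.

The barriers cut $W$ into consecutive tiers. We exclude $W$ and singleton spheres because they would have no effect in the next definition.

**Definition 2.** The *revision* of $(\preceq,\mathcal B)$ by $A$ is $(\preceq^A,\mathcal B^A)$, where

$$\mathcal B^A=\{S\in\mathcal B: S\cap A\neq\emptyset\}$$

and $\preceq^A$ sorts worlds by the following criteria, each breaking the ties left by the previous ones:

1. the number of members of $\mathcal B^A$ that omit the world, smaller numbers first;
2. membership of $A$, members first;
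3. the order $\preceq$.

**Proposition 3.** *The pair $(\preceq^A,\mathcal B^A)$ is a tiered order, and $\min(\preceq^A,W)=\min(\preceq,A)$. The order $\preceq^A$ agrees with $\preceq$ on pairs not separated by $A$. For $x\notin A$ and $y\in A$:*

- (Bar) *If some $S\in\mathcal B$ contains $x$, meets $A$ and omits $y$, then $x\prec^A y$. Otherwise $y\prec^A x$.*

**Definition 3.** An AGM operator is a *widening operator* if each state $\Psi$ can be assigned a tiered order $(\preceq_\Psi,\mathcal B_\Psi)$ so that, for every $A$, the pair $(\preceq_{\Psi\ast A},\mathcal B_{\Psi\ast A})$ is the revision of $(\preceq_\Psi,\mathcal B_\Psi)$ by $A$.

Taking the tiered orders themselves as states gives, by Proposition 3, a widening operator, which we call *canonical*. Every state of a widening operator yields the same beliefs as the corresponding canonical state after every sequence of inputs.

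Here is an example, with worlds listed from most to least plausible and a bar marking the barrier:

$$a\;b\mid c\;d\quad\xrightarrow{\ \{b,d\}\ }\quad b\;a\mid d\;c\quad\xrightarrow{\ \{c\}\ }\quad c\;b\;a\;d .$$

The first input can be accommodated inside the barrier, so $d$ passes $c$ but not $a$. Lexicographic revision would give $b\,d\,a\,c$ here. Natural revision (Boutilier 1996) and restrained revision (Booth & Meyer 2006) would give $b\,a\,c\,d$. The second input cannot be accommodated inside the barrier, which falls for good. The first tier has widened.

The construction has two near relatives. We borrow its name from the widening ranked models of Lehmann (1995), in which conflicting inputs lead an agent through ever larger sets of worlds. Those models represent a different list of postulates on sequences, which does not include (C2). The bounded revision of Rott (2012; see also Sezgin & Kern-Isberner 2023) acts lexicographically within a sphere. There the sphere is selected by a reference sentence that accompanies the input, whereas barriers belong to the state.

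## 5 Characterisation results

### 5.1 Three steps

Given (C2), three-step Inclusion already forces every state to have a tiered order.

**Theorem 1.** *Let $\ast$ be an AGM operator satisfying (C2). Then $\ast$ satisfies $(\mathrm{iK3}^*_3)$ iff each state can be assigned a tiered order $(\preceq_\Psi,\mathcal B_\Psi)$ so that, for all $\Psi$ and $A$:*

- (T1) *$\preceq_{\Psi\ast A}$ is the order $\preceq_\Psi^A$ of Definition 2;*
- (T2) *every barrier of $\Psi$ that meets $A$ is a barrier of $\Psi\ast A$;*
- (T3) *for $y\in A$, every barrier of $\Psi\ast A$ that omits $y$ is included in a barrier of $\Psi$ that omits $y$.*

*The sets $\mathcal B_\Psi$ are uniquely determined by (T1).*

The proof associates with each world $y$ a graph, in which $x$ is joined to $w$ when the input $\{w,y\}$ fails to move $y$ past $x$. Lemma 1 makes this relation symmetric. We then show that the edges form a single clique and that its vertices form a sphere. These spheres are the barriers.

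### 5.2 Four steps

Theorem 1 leaves one question open, which is whether revision can create barriers. Four-step Inclusion leaves only one candidate.

**Proposition 4.** *Let $\ast$ be an AGM operator satisfying (C2) and $(\mathrm{iK3}^*_4)$. If $S$ is a barrier of $\Psi\ast A$ but not of $\Psi$, then $S$ is the largest sphere of $\preceq_{\Psi\ast A}$ included in $A$.*

Superexpansion removes that candidate, because it allows us to strengthen $A$ to a single world, which is too small to include a barrier. This leads to our main result.

**Theorem 2.** *For an AGM operator $\ast$ satisfying (C2), the following are equivalent:*

- **(a)** *$\ast$ satisfies $(\mathrm{iK3}^*_4)$ and $(\mathrm{iK7}^*_3)$.*
- **(b)** *$\ast$ satisfies (C1), $(\mathrm{iK4}^*_4)$ and $(\mathrm{iK8}^*_3)$.*
- **(c)** *For every $n$, $\ast$ satisfies $(\mathrm{iK3}^*_n)$, $(\mathrm{iK4}^*_n)$, $(\mathrm{iK7}^*_n)$, $(\mathrm{iK8}^*_n)$, $(\mathrm{iDR}^*_n)$, $(\mathrm{iDO}^*_n)$ and $(\mathrm{iDI}^*_n)$.*
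- **(d)** *$\ast$ is a widening operator.*

Since widening operators satisfy (C2), they are characterised by AGM, (C2) and (a). The infinite hierarchy in (c) collapses at the fourth level, whatever the size of $W$ or of the set of states.

### 5.3 The assumptions are needed

**Proposition 5.** *Suppose that $|W|\geq3$. For each of the following lists, some AGM operator satisfies the list and is not a widening operator:*

1. *(C2), $(\mathrm{iK3}^*_3)$ and $(\mathrm{iK7}^*_3)$;*
2. *(C2), $(\mathrm{iK7}^*_2)$, and $(\mathrm{iK3}^*_n)$ for every $n$;*
3. *$(\mathrm{iK3}^*_n)$ and $(\mathrm{iK7}^*_n)$ for every $n$.*

## 6 Consequences for reductionism and POI revision

### 6.1 Reductionism

For $|W|\geq3$, the canonical widening operator is not reductionist. By the uniqueness clause of Theorem 1, states with the same TPO and different barriers respond differently to some input. So the whole hierarchy of iterated AGM postulates is compatible with rejecting reductionism. But the additional structure cannot be acquired by revision.

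**Corollary 1.** *Let $\ast$ be an AGM operator satisfying (C2), $(\mathrm{iK3}^*_4)$ and $(\mathrm{iK7}^*_3)$.*

1. *If a state revises lexicographically, so does every state reachable from it.*
2. *Every state reachable from total ignorance revises lexicographically.*
3. *If $\ast$ is reductionist, then every state revises lexicographically.*

**Proof.** By Theorem 2, $\ast$ is a widening operator. A state without barriers revises lexicographically. A state with a barrier $S$ does not: for distinct $x,w\in S$ and $y\notin S$, the input $\{w,y\}$ leaves $x$ before $y$. Since revision creates no barriers, (1) follows. A state of total ignorance has no sphere other than $W$, which gives (2).

For (3), let $E_1,\dots,E_k$ be the equivalence classes of $\preceq_\Psi$ in increasing order, and put $\Phi=\Psi\ast E_k\ast\dots\ast E_1$. No barrier meets $E_k$. So $\Phi$ has no barriers and each of these steps is lexicographic, whence ${\preceq_\Phi}={\preceq_\Psi}$. By reductionism, $\Psi$ revises as $\Phi$ does. ∎

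Part (2) is a collapse result of the kind that the two-step postulates avoid. There is no inconsistency, as there is in Gärdenfors's theorem. Still, an agent who starts from total ignorance and obeys these postulates has only one policy available.

### 6.2 POI operators

We recall the definitions of Booth & Meyer (2011) and Booth & Chandler (2018). A *POI assignment* faithful to $\preceq$ is a TPO $\leq$ on $\{x^+,x^-:x\in W\}$ such that $x^+<x^-$ and

$$x^+\leq y^+\iff x^-\leq y^-\iff x\preceq y.$$

For a *POI operator*, each state $\Psi$ has such an assignment, faithful to $\preceq_\Psi$, from which $\preceq_{\Psi\ast A}$ is obtained in two stages. First, worlds are ordered by their positive copies if they are in $A$ and by their negative copies otherwise. Then the minimal $A$-worlds are moved strictly to the front.

Say that a tiered order has *horizon* $H$ if $H$ is the least member of $\mathcal B\cup\{W\}$, no two worlds outside $H$ are tied, and every sphere other than $W$ that includes $H$ is a barrier. Such a tiered order is determined by $\preceq$ and $H$.

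**Theorem 3.** *A widening operator is a POI operator iff the tiered order of each of its states has a horizon. In that case:*

1. *If $\Psi$ has horizon $H$, and $y_1\prec_\Psi\dots\prec_\Psi y_m$ are the worlds outside $H$, then a POI assignment for $\Psi$ is*
$$H^+<H^-<y_1^+<y_1^-<\dots<y_m^+<y_m^-,$$
*where the copies $H^+$ and $H^-$ of $H$ are each ordered by $\preceq_\Psi$.*
2. *The horizon of $\Psi\ast A$ is the least sphere of $\preceq_\Psi$ that includes $H$ and meets $A$.*

POI operators are AGM operators satisfying (C2). Theorems 2 and 3 therefore identify exactly those that satisfy iterated Inclusion and Superexpansion at every length. For these operators, (1) and (2) supply a posterior assignment after any number of revisions. The agent revises lexicographically within her horizon and by natural revision beyond it, and the horizon grows only when an input forces it to.

## 7 Conclusions and further work

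For finitely generated languages and in the presence of (C2), the AGM postulates become a complete theory of iterated revision once they are required at every step. They identify the relevant content of a belief state, which is a tiered order, and they fix how it changes.

One can read this as an argument for widening revision. Among AGM operators satisfying (C2), it alone guarantees that adding a true input, or making one more informative, never leads an otherwise correct agent into error. One can also read it as a limit on the iteration of postulates. Booth & Chandler find (Sep) too strong, and by Proposition 2 anyone who agrees must give up Inclusion at the third step.

Two problems remain. The first is to characterise the operators that satisfy the hierarchy without (C2). Lemma 1 still applies to them, but our proof that its graphs are cliques does not. The second is to iterate the AGM postulates for contraction in the same way, and to find out whether contraction can create the barriers that revision only removes.

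## References

- Alchourrón, C., Gärdenfors, P. & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50, 510–530.
- Booth, R. & Chandler, J. (2017). The irreducibility of iterated to single revision. *Journal of Philosophical Logic* 46, 405–418.
- Booth, R. & Chandler, J. (2018). On strengthening the logic of iterated belief revision: Proper ordinal interval operators. *Proc. KR 2018*, 210–219. arXiv:1807.09942.
- Booth, R. & Meyer, T. (2006). Admissible and restrained revision. *Journal of Artificial Intelligence Research* 26, 127–151.
- Booth, R. & Meyer, T. (2011). How to revise a total preorder. *Journal of Philosophical Logic* 40, 193–238.
- Boutilier, C. (1996). Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic* 25, 263–305.
- Chandler, J. & Booth, R. (2019). Elementary iterated revision and the Levi Identity. arXiv:1907.01224.
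- Darwiche, A. & Pearl, J. (1997). On the logic of iterated belief revision. *Artificial Intelligence* 89, 1–29.
- Gärdenfors, P. (1986). Belief revisions and the Ramsey test for conditionals. *Philosophical Review* 95, 81–93.
- Glaister, S. M. (1998). Symmetry and belief revision. *Erkenntnis* 49, 21–56.
- Grove, A. (1988). Two modellings for theory change. *Journal of Philosophical Logic* 17, 157–170.
- Jin, Y. & Thielscher, M. (2007). Iterated belief revision, revised. *Artificial Intelligence* 171, 1–18.
- Katsuno, H. & Mendelzon, A. (1991). Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52, 263–294.
- Konieczny, S. & Pino Pérez, R. (2000). A framework for iterated revision. *Journal of Applied Non-Classical Logics* 10, 339–367.
- Lehmann, D. (1995). Belief revision, revised. *Proc. IJCAI 1995*, 1534–1540.
- Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 23–38.
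- Moulin, H. (1988). Condorcet's principle implies the no show paradox. *Journal of Economic Theory* 45, 53–64.
- Nayak, A., Pagnucco, M. & Peppas, P. (2003). Dynamic belief revision operators. *Artificial Intelligence* 146, 193–228.
- Rott, H. (2012). Bounded revision: Two-dimensional belief change between conservative and moderate revision. *Journal of Philosophical Logic* 41, 173–200.
- Schlechta, K., Lehmann, D. & Magidor, M. (1996). Distance semantics for belief revision. *Proc. TARK 1996*, 137–145.
- Sezgin, M. & Kern-Isberner, G. (2023). Implementing bounded revision via lexicographic revision and c-revision. *Proc. AAAI 2023*.

## Appendix

In terms of models, and for $\emptyset\neq A'\subseteq A$, iterated Inclusion and Superexpansion say respectively that

$$M(\Psi\ast\sigma)\cap A\subseteq M(\Psi\ast A\ast\sigma),\qquad M(\Psi\ast A\ast\sigma)\cap A'\subseteq M(\Psi\ast A'\ast\sigma).$$

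Iterated Vacuity and Subexpansion assert the respective reverse inclusions whenever the left-hand side is nonempty.

### Proof of Proposition 1

For any state $\Phi$, we have $x\preceq_\Phi y$ iff $x\in M(\Phi\ast\{x,y\})$. So the semantic forms follow by taking $\sigma$ to be $\tau$ followed by $\{x,y\}$.

Conversely, the case of empty $\sigma$ holds by AGM. Otherwise write $\sigma$ as $\tau$ followed by $B$. We have $x\in M(\Phi\ast B)$ iff $x\in B$ and $x\preceq_\Phi y$ for all $y\in B$. Applying the semantic form to each such $y$ gives the required inclusion. ∎

### Proof of Proposition 2

Let $x\in A$ and $x\preceq_\Psi y$. Inserting $A$ gives $x\preceq_{\Psi\ast A}y$.

Suppose in addition that $x\prec_\Psi y$ or $y\notin A$. Then $M(\Psi\ast\{x,y\})\cap A=\{x\}$, so $M(\Psi\ast\{x,y\}\ast A)=\{x\}$. If we had $y\preceq_{\Psi\ast A}x$, inserting $\{x,y\}$ would give $y\preceq_{\Psi\ast\{x,y\}\ast A}x$, a contradiction. Hence $x\prec_{\Psi\ast A}y$.

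These two observations give (C1) and (P). The equivalence of (1) and (4) in Lemma 1 gives (Sep). ∎

### Proof of Proposition 3

Let $\ell(x)$ be the number of members of $\mathcal B^A$ that omit $x$. Since these form a chain, $\ell(x)<\ell(y)$ iff one of them contains $x$ and omits $y$. This gives (Bar), and shows that each of them is a sphere of the TPO $\preceq^A$.

Since they are spheres of $\preceq$, $x\preceq y$ implies $\ell(x)\leq\ell(y)$. So $\preceq^A$ agrees with $\preceq$ on pairs not separated by $A$.

Finally, every sphere that meets $A$ includes $\min(\preceq,A)$. The worlds in this set therefore have $\ell=0$, and they are exactly the worlds that come first under the three criteria. ∎

### Proof of Theorem 1

**From left to right.** Assume AGM, (C2) and $(\mathrm{iK3}^*_3)$, so that Lemma 1 and Proposition 2 apply.

For each $\Psi$ and $y$, define a graph $G_\Psi(y)$ on $W\setminus\{y\}$ by declaring, for $x\neq w$,

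$$xw\text{ is an edge}\iff x\prec_{\Psi\ast\{w,y\}}y.$$

By Lemma 1 with $A=\{w,y\}$, this condition is symmetric in $x$ and $w$, and is unchanged if $\prec$ is replaced by $\preceq$. For general $A$, Lemma 1 says:

> (†) Let $x\notin A$ and $y\in A$. If $x$ has a $G_\Psi(y)$-neighbour in $A$, then $x\prec_{\Psi\ast A}y$. Otherwise $y\prec_{\Psi\ast A}x$.

Let $b_\Psi(y)$ be the set of vertices of $G_\Psi(y)$ that have a neighbour.

**Lemma 2.** *For every state $\Psi$ and world $y$:*

1. *If $x\in b_\Psi(y)$, then $x\prec_\Psi y$.*
2. *Every edge of $G_\Psi(y)$ with an endpoint in $A$ is an edge of $G_{\Psi\ast A}(y)$.*
3. *If $y\in A$, then every edge of $G_{\Psi\ast A}(y)$ is an edge of $G_\Psi(y)$.*
4. *If $pq$ is an edge of $G_\Psi(y)$, $r\preceq_\Psi p$ and $r\neq q$, then $rq$ is an edge of $G_\Psi(y)$.*
5. *The set $b_\Psi(y)$ is empty or a sphere of $\preceq_\Psi$, and any two of its members are adjacent.*
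6. *If $a\notin b_\Psi(y)$, then $b_\Psi(y)\subseteq b_\Psi(a)$.*

**Proof.**

(1) Let $xw$ be an edge. If $y\preceq_\Psi x$, then (P) gives $y\prec_{\Psi\ast\{w,y\}}x$, a contradiction.

(2) Let $xw$ be an edge with $x\in A$. Inserting $A$ gives $x\preceq_{\Psi\ast A\ast\{w,y\}}y$, as required.

(3) If distinct vertices $x,w$ are not adjacent in $G_\Psi(y)$, then $y\preceq_{\Psi\ast\{w,y\}}x$. Since $y\in A$, inserting $A$ gives $y\preceq_{\Psi\ast A\ast\{w,y\}}x$. So they are not adjacent in $G_{\Psi\ast A}(y)$.

(4) By (1), $r\preceq_\Psi p\prec_\Psi y$, so $r\neq y$. Thus $r,p\notin\{q,y\}$, and (C2) gives $r\preceq_{\Psi\ast\{q,y\}}p\prec_{\Psi\ast\{q,y\}}y$.

(5) Since $\preceq_\Psi$ is total, it suffices to show that $vx$ is an edge whenever $x\in b_\Psi(y)$, $v\preceq_\Psi x$ and $v\neq x$. Choose a neighbour $w$ of $x$ and put $\Phi=\Psi\ast\{v,x,y\}$. By (2), $wx$ is an edge of $G_\Phi(y)$. By (1), $v$ is $\preceq_\Psi$-minimal in $\{v,x,y\}$, so $v\in M(\Phi)$ and $v\preceq_\Phi w$. By (4) applied to $\Phi$, $vx$ is an edge of $G_\Phi(y)$. By (3), it is an edge of $G_\Psi(y)$.

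(6) We may assume $a\neq y$. Suppose that $x\in b_\Psi(y)\setminus b_\Psi(a)$. Choose a $G_\Psi(y)$-neighbour $w$ of $x$ and put $\Phi=\Psi\ast\{w,a,y\}$. The world $x$ lies outside this input and has no neighbour in $G_\Psi(a)$, so (†) gives $a\prec_\Phi x$. By (2), $xw$ is an edge of $G_\Phi(y)$. Also $a\neq w$, since $w\in b_\Psi(y)$. By (4) applied to $\Phi$, $aw$ is an edge of $G_\Phi(y)$, and hence of $G_\Psi(y)$ by (3). This contradicts $a\notin b_\Psi(y)$. ∎

Now put

$$\mathcal B_\Psi=\{b_\Psi(y):y\in W\}\setminus\{\emptyset\}.$$

Each member is a sphere that has at least two elements and omits some world. So $(\preceq_\Psi,\mathcal B_\Psi)$ is a tiered order. By Lemma 2(6):

> (‡) $b_\Psi(y)$ is the largest barrier of $\Psi$ that omits $y$, and is empty if there is none.

*Regarding (T1).* Let $x\notin A$ and $y\in A$. By Lemma 2(5), $x$ has a $G_\Psi(y)$-neighbour in $A$ iff $b_\Psi(y)$ contains $x$ and meets $A$. By (‡), this holds iff some barrier contains $x$, meets $A$ and omits $y$. So (†) coincides with (Bar). On pairs not separated by $A$, use (C1), (C2) and Proposition 3.

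*Regarding (T2).* Let $S\in\mathcal B_\Psi$ and $a\in S\cap A$. Choose $y$ minimal in $W\setminus S$ with respect to $\preceq_{\Psi\ast A}$. By (‡) and Lemma 2(5), $aw$ is an edge of $G_\Psi(y)$ for each $w\in S\setminus\{a\}$. There is at least one such $w$, so Lemma 2(2) gives $S\subseteq b_{\Psi\ast A}(y)$. Conversely, the members of $b_{\Psi\ast A}(y)$ strictly precede $y$ in $\preceq_{\Psi\ast A}$, so they lie in $S$ by the choice of $y$. Hence $S=b_{\Psi\ast A}(y)$.

*Regarding (T3).* For $y\in A$, Lemma 2(3) gives $b_{\Psi\ast A}(y)\subseteq b_\Psi(y)$. Now apply (‡).

**Uniqueness.** Suppose that $(\preceq_\Psi,\mathcal B)$ satisfies (T1) for all $A$. By (Bar), distinct $x,w$ are adjacent in $G_\Psi(y)$ iff some member of $\mathcal B$ contains both and omits $y$. So $b_\Psi(y)$ is the largest member of $\mathcal B$ omitting $y$, or is empty if there is none. Every $S\in\mathcal B$ arises in this way, by taking $y$ minimal in $W\setminus S$. Hence $\mathcal B=\mathcal B_\Psi$.

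**From right to left.** Assume (T1)–(T3) and let $x\in A$. We verify $(\mathrm{iK3}^*_{3,\preceq})$.

First let $x\preceq_\Psi y$. No sphere of $\preceq_\Psi$ contains $y$ and omits $x$, so Proposition 3 gives $x\preceq_{\Psi\ast A}y$. This settles the case of empty $\tau$.

Now let $x\preceq_{\Psi\ast B}y$. We show that $x\preceq_{\Psi\ast A\ast B}y$.

- If $B$ does not separate $x$ and $y$, it never changes their order, and the previous paragraph applies.
- If $x\notin B$ and $y\in B$, some barrier of $\Psi$ contains $x$, meets $B$ and omits $y$. It meets $A$ at $x$, so it is a barrier of $\Psi\ast A$ by (T2). Apply (Bar).
- If $x\in B$ and $y\notin B$, suppose that $y\prec_{\Psi\ast A\ast B}x$. Then some barrier of $\Psi\ast A$ contains $y$, meets $B$ and omits $x$. By (T3), so does some barrier of $\Psi$. This gives $y\prec_{\Psi\ast B}x$, a contradiction. ∎

### Proof of Proposition 4

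Choose $y$ minimal in $W\setminus S$ with respect to $\preceq_{\Psi\ast A}$, so that $S=b_{\Psi\ast A}(y)$. Being a sphere, $S$ includes $M(\Psi\ast A)$ and so meets $A$.

We have $S\not\subseteq b_\Psi(y)$. Otherwise $b_\Psi(y)$ would meet $A$ and be a barrier of $\Psi\ast A$ by (T2). Then (‡) would give $S=b_\Psi(y)\in\mathcal B_\Psi$. So fix $v\in S\setminus b_\Psi(y)$.

Let $w\in S$. Choose $x\in S\setminus\{w\}$ such that $v\in\{x,w\}$. Then $xw$ is an edge of $G_{\Psi\ast A}(y)$ but not of $G_\Psi(y)$. The first fact says that $x\prec_{\Psi\ast A\ast\{w,y\}}y$. By $(\mathrm{iK3}^*_4)$ we may insert $\{x,y\}$, obtaining

$$x\preceq_{\Psi\ast\{x,y\}\ast A\ast\{w,y\}}y.$$

By (S), $w\prec_{\Psi\ast\{x,y\}\ast A}y$. The second fact says that $y\prec_{\Psi\ast\{x,y\}}w$.

So revising $\Psi\ast\{x,y\}$ by $A$ reverses the order of $y$ and $w$ in favour of $w$. By (C1), (C2) and (P), this requires $w\in A$ and $y\notin A$. Hence $S\subseteq A$. Every larger sphere of $\preceq_{\Psi\ast A}$ contains $y$, and so is not included in $A$. ∎

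### Proof of Theorem 2

We prove (a) ⇒ (d) ⇒ (c) ⇒ (b) ⇒ (a).

**From (a) to (d).** Take the assignment given by Theorem 1. Every barrier $S$ of $\Psi\ast A$ meets $A$. In view of (T1) and (T2), it remains to show that $S\in\mathcal B_\Psi$.

Write $S=b_{\Psi\ast A}(y)$ and choose $a\in S\cap A$. For each $w\in S\setminus\{a\}$ we have $a\prec_{\Psi\ast A\ast\{w,y\}}y$. By $(\mathrm{iK7}^*_3)$ we may strengthen $A$ to $\{a\}$, obtaining $a\preceq_{\Psi\ast\{a\}\ast\{w,y\}}y$. Hence $S\subseteq T$, where $T=b_{\Psi\ast\{a\}}(y)$.

The barrier $T$ has at least two elements, so it is not included in $\{a\}$. By Proposition 4, $T\in\mathcal B_\Psi$. It meets $A$, so it is a barrier of $\Psi\ast A$ by (T2). Since it omits $y$, (‡) gives $T\subseteq S$. Thus $S=T\in\mathcal B_\Psi$.

**From (d) to (c).** Say that a tiered order $(\preceq',\mathcal B')$ is *at least as good for $x$* as $(\preceq,\mathcal B)$ if:

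- (G1) for every $y$, $x\preceq y$ implies $x\preceq'y$, and $x\prec y$ implies $x\prec'y$;
- (G2) every member of $\mathcal B$ that contains $x$ is in $\mathcal B'$;
- (G3) every member of $\mathcal B'$ that omits $x$ is in $\mathcal B$.

**Lemma 3.**

1. *If $x\in A'\subseteq A$, then the revision of a tiered order by $A'$ is at least as good for $x$ as its revision by $A$.*
2. *The relation of being at least as good for $x$ is preserved when both tiered orders are revised by the same input $B$.*

**Proof.** (1) A barrier containing $x$ survives both inputs, and a barrier surviving $A'$ survives $A$. This gives (G2) and (G3).

For (G1), if $y\in A'$ then neither revision changes the order of $x$ and $y$. So let $y\notin A'$ and $x\preceq^A y$. We claim that no barrier contains $y$, meets $A'$ and omits $x$. If $y\in A$, this is because $x\preceq y$. If $y\notin A$, it follows from (Bar) for $A$. Now (Bar) for $A'$ gives $x\prec^{A'}y$.

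(2) Both revisions discard exactly the barriers that miss $B$, so (G2) and (G3) are preserved. For (G1) there are three cases.

- If $B$ does not separate $x$ and $y$, their order is unchanged on both sides.
- If $x\in B$ and $y\notin B$, then $x$ comes strictly first unless a barrier meeting $B$ contains $y$ and omits $x$, in which case $y$ does. By (G3), any such barrier in $\mathcal B'$ is also in $\mathcal B$.
- If $x\notin B$ and $y\in B$, then $y$ comes strictly first unless a barrier meeting $B$ contains $x$ and omits $y$, in which case $x$ does. By (G2), any such barrier in $\mathcal B$ is also in $\mathcal B'$. ∎

Let $\ast$ be a widening operator. By Lemma 3, whenever $x\in A'\subseteq A$, the tiered order of $\Psi\ast A'\ast\tau$ is at least as good for $x$ as that of $\Psi\ast A\ast\tau$, for every $\tau$.

*Superexpansion.* This follows from (G1) and Proposition 1.

*Subexpansion.* The case of empty $\sigma$ holds by AGM, so let $\sigma$ be $\tau$ followed by $B$. Let $x\in M(\Psi\ast A\ast\sigma)\cap A'$ and $y\in M(\Psi\ast A'\ast\sigma)$. By Superexpansion, $x\in M(\Psi\ast A'\ast\sigma)$ too, so $x\sim_{\Psi\ast A'\ast\tau}y$. By Proposition 3, two worlds that an input has separated are never tied afterwards. Hence $y\in A'$. The strict part of (G1) excludes $x\prec_{\Psi\ast A\ast\tau}y$. Since $y\in B$, it follows that $y\in M(\Psi\ast A\ast\sigma)$.

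*Inclusion and Vacuity.* The states $\Psi\ast W$ and $\Psi$ have the same tiered order, so $M(\Psi\ast W\ast\sigma)=M(\Psi\ast\sigma)$. These postulates are therefore the cases of the previous two in which the larger input is $W$.

*The disjunctive postulates.* Write $M_X=M(\Psi\ast X\ast\sigma)$. Subexpansion gives $(\mathrm{iDI}^*_n)$ directly. For $(\mathrm{iDR}^*_n)$ and $(\mathrm{iDO}^*_n)$, it suffices to show that $M_{A\cup C}$ is one of $M_A$, $M_C$ and $M_A\cup M_C$.

Suppose first that $M_{A\cup C}$ meets $A\cup C$. Subexpansion, with both inputs equal to $A\cup C$, gives $M_{A\cup C}\subseteq A\cup C$. For each $X\in\{A,C\}$ that meets $M_{A\cup C}$, Superexpansion and Subexpansion give $M_X=M_{A\cup C}\cap X$. The claim follows.

Suppose next that $M_{A\cup C}$ misses $A\cup C$. The sets $\mathcal B_\Psi^A$ and $\mathcal B_\Psi^C$ are upward closed subsets of a chain, so one includes the other. By symmetry, assume that $\mathcal B_\Psi^{A\cup C}=\mathcal B_\Psi^A$. The histories beginning with $A$ and with $A\cup C$ then have the same barriers at every stage. Unfolding Definition 2, their final orders sort first by a common list of criteria, then by membership of $A$ or of $A\cup C$ respectively, and last by $\preceq_\Psi$. Let $Y$ be the set of worlds that come first on the common criteria. Then $Y$ misses $A\cup C$, since otherwise $M_{A\cup C}\subseteq A\cup C$. Hence $M_{A\cup C}=\min(\preceq_\Psi,Y)=M_A$.

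**From (c) to (b).** Only (C1) needs proof, and it follows from Proposition 2.

**From (b) to (a).** First, (Sep) holds. For if $x\in B$, $y\notin B$ and $x\sim_{\Phi\ast B}y$, then $M(\Phi\ast B\ast\{x,y\})$ meets $B$ without being included in it. This contradicts $(\mathrm{iK8}^*_2)$ with both inputs equal to $B$. Together with (C1) and (C2), this yields:

> (§) Two worlds are tied after a sequence iff they were tied before it and none of its inputs separates them.

For Inclusion, let $x\in A$ and $x\preceq_{\Psi\ast\tau}y$, where $\tau$ has at most two inputs. By $(\mathrm{iK4}^*_4)$,

$$M(\Psi\ast A\ast\tau\ast\{x,y\})\subseteq M(\Psi\ast\tau\ast\{x,y\})\cap A.$$

If the right-hand side is $\{x\}$, then $x\preceq_{\Psi\ast A\ast\tau}y$. Otherwise $y\in A$ and $x\sim_{\Psi\ast\tau}y$, and (§) gives $x\sim_{\Psi\ast A\ast\tau}y$.

For Superexpansion, let $x\in A'\subseteq A$ and $x\preceq_{\Psi\ast A\ast\tau}y$, where $\tau$ has at most one input. By $(\mathrm{iK8}^*_3)$,

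$$M(\Psi\ast A'\ast\tau\ast\{x,y\})\subseteq M(\Psi\ast A\ast\tau\ast\{x,y\})\cap A'.$$

Either the right-hand side is $\{x\}$, or $y\in A'$ and (§) applies as before. In both cases $x\preceq_{\Psi\ast A'\ast\tau}y$. ∎

### Proof of Proposition 5

Fix $z\in W$ and put $Z=W\setminus\{z\}$.

For (1) and (2), the states are the tiered orders with $\mathcal B\subseteq\{Z\}$. To revise by $A$, apply Definition 2 and then add the barrier $Z$ under the following condition:

- for (1), when $z\notin A$ and $z$ was strictly last in the prior order;
- for (2), when $A=Z$.

In either case $z$ is strictly last in the posterior order, so the result is a state. Both operators compute posterior TPOs by Definition 2. They are therefore AGM operators satisfying (C2) and, by Lemma 3(1), $(\mathrm{iK7}^*_2)$. Both satisfy $\Psi\ast W=\Psi$.

Starting from total ignorance, both reach a state with barrier $Z$ after two revisions by $Z$. That state does not revise lexicographically. By Theorem 2 and Corollary 1(2), neither operator is a widening operator.

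*Regarding (1).* Let $x\in A'\subseteq A$. If $Z$ is added after $A$, it is also added after $A'$. If it is added after $A'$, it contains $x$. With Lemma 3(1), this shows that $\Psi\ast A'$ is at least as good for $x$ as $\Psi\ast A$. By Lemma 3(2), (G1) still holds after one more input. This gives $(\mathrm{iK7}^*_3)$, and the case $A=W$ gives $(\mathrm{iK3}^*_3)$.

*Regarding (2).* Let $x\in A$. If $Z$ is added after $A$, it contains $x$. So Lemma 3(1), applied to $A\subseteq W$, shows that $\Psi\ast A$ is at least as good for $x$ as $\Psi$. Each further input adds $Z$ on both sides or on neither, so Lemma 3(2) preserves the relation indefinitely. This gives $(\mathrm{iK3}^*_n)$ for every $n$.

*Regarding (3).* We use an operator with memory in the style of Konieczny & Pino Pérez (2000). States are TPOs. Revision by $A$ puts $A$ first, then $Z\setminus A$, then $\{z\}\setminus A$, and keeps the prior order within each part. This is an AGM operator with $\Psi\ast W=\Psi$. It violates (C2) when total ignorance is revised by a singleton other than $\{z\}$, so it is not a widening operator.

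Let $x\in A'\subseteq A$. If $y\notin A'$, then $x\prec_{\Psi\ast A'}y$. If $y\in A'$, then neither input changes the order of $x$ and $y$. So $x\preceq_{\Psi\ast A}y$ implies $x\preceq_{\Psi\ast A'}y$. Each further input either leaves the order of $x$ and $y$ unchanged in both histories or sets it to the same value in both. This gives $(\mathrm{iK7}^*_n)$ for every $n$, and the case $A=W$ gives $(\mathrm{iK3}^*_n)$. ∎

### Proof of Theorem 3

**From left to right.** Let $\ast$ be both a widening and a POI operator. We first show that, in any state $\Psi$, if $y$ lies outside some barrier $S$, then

$$b_\Psi(y)=\{v:v\prec_\Psi y\}.\tag{1}$$

One inclusion is Lemma 2(1). For the other, suppose that $v\prec_\Psi y$ and $v\notin b_\Psi(y)$. Then $v\notin S$. Choose distinct $x,w\in S$. By (Bar),

$$x\prec_{\Psi\ast\{w,y\}}y\qquad\text{and}\qquad y\prec_{\Psi\ast\{v,y\}}x.$$

But neither $x$ nor $y$ is a minimal world of either input. A POI operator therefore orders them in both cases by comparing $x^-$ with $y^+$. This contradiction proves (1).

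If $\Psi$ has no barrier, it has horizon $W$. Otherwise let $H$ be its least barrier. Every sphere other than $W$ that includes $H$ has the form $\{v:v\prec_\Psi y\}$ with $y\notin H$, and so is a barrier by (1).

Suppose that distinct $y,y'\notin H$ are tied. Choose $w\in H$ and put $\Phi=\Psi\ast\{w,y\}$. Then $H$ is a barrier of $\Phi$, and $y\prec_\Phi y'$ by (P). By (1) applied to $\Phi$, some barrier of $\Phi$ contains $y$ and omits $y'$. It is also a barrier of $\Psi$, contradicting $y\sim_\Psi y'$. So $\Psi$ has horizon $H$.

**From right to left.** Let $\Psi$ have horizon $H$. The relation displayed in the theorem is a POI assignment faithful to $\preceq_\Psi$. We compare the two ways of revising by $A$.

Suppose that $A$ meets $H$. Then every barrier survives. Definition 2 puts $A\cap H$ first, then $H\setminus A$, each ordered by $\preceq_\Psi$, and then $y_1,\dots,y_m$. The POI assignment gives the same order, in which the minimal $A$-worlds are already at the front. The horizon remains $H$.

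Suppose that $A$ misses $H$, and let $y_i$ be its first world. The first stage of POI revision leaves the order unchanged, and the second moves $y_i$ to the front. In Definition 2, the first tier becomes $H\cup\{y_1,\dots,y_i\}$, whose only $A$-world is $y_i$, and all later tiers are singletons. So this too moves $y_i$ to the front and changes nothing else. The new horizon is $H\cup\{y_1,\dots,y_i\}$.

In both cases the orders agree, and the new horizon is the least sphere of $\preceq_\Psi$ that includes $H$ and meets $A$. ∎
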